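# EXACT NORMALITY FOR BEST LLM JUDGE IDENTIFICATION WITH A BOUNDED NUMBER OF EXTRA HUMAN LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing among LLM judges requires human labels, and a practical budget covers only some of the items. The Weighted Pairwise Discrepancies (WPD) procedure selects these items with probabilities learned from a pilot. Its accuracy estimates are known to be asymptotically normal under separation, stability, and nondegeneracy conditions. We show that normality can be made exact at a labeling cost that does not grow with the budget. For $M$ judges, binary labels, and any learned allocation, we construct a design and an estimator whose error is exactly Gaussian on every finite item collection. Every accuracy difference has the same variance as under WPD. The expected number of extra labels is $O(M^2\log M)$, whatever the number of items, the budget, or the smallest labeling probability. We also prove that, in the worst case, order $M^2$ extra labels are necessary for weighting estimators and order $M$ for arbitrary adaptive procedures.

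## 1 INTRODUCTION

### 1.1 Motivation and contributions

An LLM judge is useful only to the extent that it agrees with people. A team choosing among several judges must therefore buy human labels, and it must then decide how far to trust the resulting comparison. This second task is hardest when the leading judges are nearly tied.

Anonymous (2027) introduce WPD for this problem. With $N$ items and an expected budget $B$, WPD labels a uniform pilot of size $B_1$, fits labeling probabilities, and samples the remaining items independently. Their Theorem 6.3 establishes convergence of the allocation, consistent selection, and joint asymptotic normality. It requires a fixed number of judges, a fixed floor on the probabilities, convergent item frequencies, and a nonsingular limiting covariance. It also requires $B_1\Delta_{\min}^2\to\infty$, where $\Delta_{\min}$ is the smallest accuracy gap, so the pilot alone already finds the best judge.

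We ask how many labels it takes to replace this limit theorem by an identity. The answer is bounded by a function of the number of judges alone. We make three contributions.

On the methodological side, we generate sampling weights from stopped Brownian motions whose running times satisfy linear constraints exactly. When one item uses too much or too little time, many other items share the correction. This removes the need for a safety margin that grows with the budget.

On the inferential side, we obtain an exactly Gaussian error with known covariance, without any of the conditions above, using $O(M^2\log M)$ extra labels in expectation. In the asymptotic regime of WPD, one can instead keep the budget and multiply the covariance by $1+O(1/N)$.

On the side of optimality, we show that the extra cost is optimal among weighting estimators up to the factor $\log M$. We also show that no adaptive procedure can avoid a worst-case cost of order $M$.

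### 1.2 Related literature

**Inference under selective labeling.** Normal limits are available for active inference (Zrnic & Candès, 2024), its fixed-size and sequential versions (Skalnes & Oberst, 2026; Wu et al., 2026), and adaptive finite-population experiments (Li & Zhao, 2026). Ling (2026) and Zhilova (2026) remove the dimension factor from the Berry–Esseen inequality over convex sets. Applied to WPD given its pilot, such bounds leave an error of order $N^{-1/2}$. Concentration and betting methods give finite-sample coverage inequalities for scalar targets (Waudby-Smith & Ramdas, 2020; Martinez-Taboada & Ramdas, 2026; Freidling, 2026). Our result specifies the joint error law exactly.

**Exact laws through randomization.** Huber (2017) constructs a Bernoulli mean estimator whose relative error has a known distribution, which is the closest precedent for our goal. Liu et al. (2021) construct discrete-step walks with a Gaussian stationary law. We use the embedding of Skorokhod (1965) and the classical fact that a continuous martingale with deterministic total quadratic variation has a Gaussian terminal value. Eldan et al. (2020) use martingale embeddings to bound normal approximation errors.

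**Balanced and threshold sampling.** Randomizing under linear constraints is the principle of the cube method (Deville & Tillé, 2004), and our final rounding uses a dimension count in the spirit of Beck & Fiala (1981). Here the constraints act on running times. Our simpler construction resembles priority sampling (Duffield et al., 2007), where one extra sample suffices to match an optimal variance (Szegedy, 2006). The general construction borrows robust whitening from Maronna (1976) and the down-and-up order of multigrid methods (Brandt, 1977).

## 2 Problem Setup

There are $N$ items and $M\ge2$ judges. Item $i$ has known predictions $\mathbf g_i\in\{0,1\}^M$ and a fixed, unknown human label $Y_i\in\{0,1\}$. All probabilities refer to the labeling procedure. Put $y_i=2Y_i-1$ and $a_i=(2\mathbf g_i-\mathbf 1)/(2N)$. The accuracies $\mu_j=N^{-1}\sum_i\mathbf 1\{g_{ij}=Y_i\}$ then satisfy

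$$\mu=\tfrac12\mathbf 1+\sum_{i=1}^N y_ia_i .$$

When the best judge $b$ is unique, write $\Delta_c=\mu_b-\mu_c$ and $\Delta_{\min}=\min_{c\ne b}\Delta_c$.

Let $\mathcal P$ be the pilot, and let $\mathcal F_1$ contain everything observed or computed before the second stage. An *allocation* assigns a number $\pi_i\in(0,1]$ to each $i\notin\mathcal P$. Define

$$\Gamma(\pi)=\sum_{i\notin\mathcal P}(\pi_i^{-1}-1)a_ia_i^\top ,\qquad
V_{jk}(\pi)=\frac1{N^2}\sum_{i\notin\mathcal P}(\pi_i^{-1}-1)\mathbf 1\{g_{ij}\ne g_{ik}\}.$$

Then $V_{jk}=(e_j-e_k)^\top\Gamma(e_j-e_k)$ is the conditional variance of the inverse-probability-weighted (IPW) difference used by WPD. The diagonal of $\Gamma$ is at most the corresponding IPW variance for any judge whose accuracy, weighted by $\pi_i^{-1}-1$, is at least $1/4$. The selection criterion is

$$G(\pi)=\min_{c\ne b}\frac{\Delta_c^2}{2V_{bc}(\pi)},$$

where a zero denominator gives $+\infty$.

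WPD draws its pilot uniformly without replacement. It replaces $b$ by the pilot leader and each gap by its pilot estimate, truncated below at $\kappa>0$. Its allocation $\widehat\pi$ maximizes the resulting criterion over

$$\mathcal A=\Big\{\pi:\ \varepsilon\le\pi_i\le1,\ \sum_{i\notin\mathcal P}\pi_i\le B-B_1\Big\}.$$

Averaging probabilities over items with the same $a_ia_i^\top$ cannot increase any $V_{jk}$. We therefore take $\widehat\pi$ to be constant on these classes, of which there are at most $2^{M-1}$.

## 3 Labeling Objective and Brownian Weights

This section turns exact normality into a constraint on running times. Unmarked sums range over the $n$ items outside the pilot.

### 3.1 A martingale view of the design objective

A Brownian motion started at $1$ and stopped at $0$ or $1/\pi_i$ produces the usual IPW weight. Its expected running time is $\pi_i^{-1}-1$. We allow more flexible stopping.

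A *schedule* starts from weights $w_i=1$ and performs an almost surely finite sequence of runs. Each run chooses one item using the past of the schedule, and moves its weight as a fresh standard Brownian motion until a finite stopping time. Weights are absorbed at zero. Let $t_i$ be the total running time of item $i$, and set $R_i=\mathbf 1\{w_i>0\}$ at the end.

The schedule is *balanced* for vectors $\phi_i$ if it also returns unused times $u_i\ge0$ such that

$$\sum_i(t_i+u_i)\phi_i=\sum_i(\pi_i^{-1}-1)\phi_i\quad\text{almost surely}.\tag{1}$$

Our objective is to keep $\mathbb E\sum_iR_i$ small subject to (1), with

$$\phi_i=(a_ia_i^\top,\ \pi_i^2).\tag{2}$$

The first component fixes the error covariance. The second keeps the design close to $\pi$.

### 3.2 Balancing the running times

Under ordinary stopping and uniform probabilities, the total running time has relative fluctuations of order $B^{-1/2}$. Covering them with a safety margin would give up order $\sqrt B$ labels. We instead pass each fluctuation to items that have not finished. Their first-order changes in labeling cost cancel in expectation. The second-order cost is small when many items remain just short of their final weights, so we approach those weights gradually. Appendix A.2 gives the schedules in full.

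## 4 Adaptive Labeling and Statistical Inference

**Stage 1: Pilot labeling.** Collect a pilot by any rule and compute an allocation $\pi$ from it. The WPD allocation is one choice.

**Stage 2: Balanced labeling.** Simulate the schedule of Proposition 6.2 for the vectors (2). This uses no further human labels. Then request the labels of the items with $w_i>0$ in one batch.

**Estimation and inference.** Given the schedule, draw $\zeta\sim\mathcal N(0,\sum_iu_ia_ia_i^\top)$ and report

$$\widetilde\mu=\tfrac12\mathbf 1+\sum_{i\in\mathcal P}y_ia_i+\sum_{i\notin\mathcal P}w_iy_ia_i+\zeta,\qquad \widetilde b\in\arg\max_j\widetilde\mu_j .\tag{3}$$

By Theorem 6.3, the interval

$$\xi^\top\widetilde\mu\pm z_{1-\alpha/2}\{\xi^\top\Gamma(\pi)\xi\}^{1/2}$$

covers $\xi^\top\mu$ with conditional probability exactly $1-\alpha$ whenever its width is positive. Every other method for a Gaussian vector with known covariance also applies without approximation. Examples are simultaneous intervals and intervals for the selected winner (Andrews et al., 2024).

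## 5 Extension to Non-Binary Labels

Lemma 6.1 and Proposition 6.2 below allow arbitrary vectors $a_i$, so they also cover scores $\ell(g,y)$ with finitely many labels. Embed the label set in a binary cube with $L$ points and extend the scores by zero. Expand the score vector in Walsh characters:

$$\ell(\mathbf g_i,y)/N=\sum_{r=0}^{L-1}a_{ir}\chi_r(y),\qquad \chi_0=1 .$$

Treat each pair $(i,r)$ with $r\ge1$ as an item with sign $\chi_r(Y_i)$ and probability $\pi_i/(L-1)$. One human label reveals all signs of its item. The error is exactly Gaussian, and the extra cost remains $O(M^2\log M)$.

For categorical accuracy, Parseval's identity bounds the variance of a difference by $2N^{-2}\sum_i\pi_i^{-1}\mathbf 1\{g_{ij}\ne g_{ik}\}$. This extension preserves exactness but does not match the IPW variance.

## 6 Theoretical Investigation

We first show that balance implies exact normality, then bound the cost of balance, and finally give lower bounds.

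**Lemma 6.1 (Balanced schedules are exact).** *Let $a_i\in\mathbb R^M$ be arbitrary, let a schedule be balanced for (2), and draw $\zeta$ as in Section 4. For every sign vector $y$,*

$$\sum_i(w_i-1)y_ia_i+\zeta\sim\mathcal N(0,\Gamma(\pi)).$$

*Moreover, $\mathbb Ew_i=1$ and*

$$\mathbb E\sum_iR_i-\sum_i\pi_i=\sum_i\mathbb E(R_i-\pi_iw_i)^2+\sum_i\pi_i^2\,\mathbb Eu_i .\tag{4}$$

The main technical step is the next proposition. Its bound involves neither the number of items nor the size of their probabilities.

**Proposition 6.2 (Cost of balance).** *Let $\pi_i\in(0,1]$. Suppose the vectors $\phi_i$ take $P$ distinct values and span a space of dimension at most $K$, where $K\ge1$. There is a balanced schedule with*

$$\mathbb E\sum_iR_i\le\sum_i\pi_i+\min\{4P,\ CK\log(2K)\},$$

*where $C$ is an absolute constant.*

Together these statements give our main result. Let $\overline\Phi$ denote the standard normal upper tail.

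**Theorem 6.3 (Learned allocation and exact inference).** *There is an absolute constant $C_0$ with the following property. Take any item collection, any pilot, and any $\mathcal F_1$-measurable allocation $\pi$. Let $P$ be the number of distinct vectors (2), and put*

$$\Omega=\min\{4P,\ C_0M^2\log M\}.$$

*Conditionally on $\mathcal F_1$, the procedure of Section 4 satisfies:*

1. *$\widetilde\mu-\mu\sim\mathcal N(0,\Gamma(\pi))$.*
2. *$\mathbb E\sum_iR_i\le\sum_i\pi_i+\Omega$.*
3. *$\sum_i(\mathbb ER_i-\pi_i)^2\le\Omega$, and $\mathbb E\zeta_j^2\le\Omega/(2N\min_i\pi_i)^2$ for every $j$.*
4. *If the best judge is unique, then*

$$\overline\Phi\big(\sqrt{2G(\pi)}\big)\le\Pr(\widetilde b\ne b)\le(M-1)\,\overline\Phi\big(\sqrt{2G(\pi)}\big).$$

Parts 1–3 allow ties, a misleading pilot, and a singular covariance. Part 4 turns the WPD criterion into a two-sided finite-sample bound on the selection error. The extra labels can also be exchanged for a small increase in variance.

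**Corollary 6.4 (WPD at its original budget).** *Let $\Omega_M=\min\{2^{M+1},C_0M^2\log M\}$ and suppose $\varepsilon(N-B)>\Omega_M$. Use the WPD pilot, and define $\pi$ by*

$$\pi_i^{-1}-1=\lambda(\widehat\pi_i^{-1}-1),\qquad \lambda=\Big(1-\frac{\Omega_M}{\varepsilon(N-B)}\Big)^{-1}.$$

*The expected total number of labels is at most $B$. Given $\mathcal F_1$, the error is exactly $\mathcal N(0,\lambda\Gamma(\widehat\pi))$, and*

$$\frac1N\sum_i\big|\mathbb E(R_i\mid\mathcal F_1)-\widehat\pi_i\big|\le\sqrt{\Omega_M/N}+\frac{\lambda-1}4 .\tag{5}$$

*If the best judge is unique, then $\Pr(\widetilde b\ne b)\le M\exp\{-\varepsilon N\Delta_{\min}^2/(2\lambda)\}$. If also $0<s<1$ and $\kappa\le(1-s)\Delta_{\min}$, then with probability at least $1-2M\exp(-B_1s^2\Delta_{\min}^2/2)$,*

$$G(\pi)\ge\frac1\lambda\Big(\frac{1-s}{1+s}\Big)^2\max_{\pi'\in\mathcal A}G(\pi').$$

Under the assumptions of Anonymous (2027), $M$ and $\varepsilon$ are fixed and $N-B\asymp N$. Hence $\lambda=1+O(1/N)$ and selection is consistent. By (5), their allocation limit carries over to our design. The added noise is $O_p(1/N)$, the order of one item's contribution.

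For the lower bounds, take the pilot to be empty. A *procedure* may randomize and may query labels sequentially. It is *exact with covariance $\Sigma$* if $\widetilde\mu-\mu\sim\mathcal N(0,\Sigma)$ for every label vector. Its *label count* is the largest expected number of queries over label vectors. A *weighting procedure* has the form (3) and labels the items with $w_i\neq0$. Its real weights and its noise $\zeta$ may have any joint law that does not depend on the labels.

**Theorem 6.5 (Lower bounds).** *Let $\pi^\circ_i=1/4$ for all $i$.*

1. *If a procedure is exact with covariance $\Sigma$ and has label count at most $B$, then $\Sigma\succeq\Gamma(\overline\pi)$ for some allocation with $\sum_i\overline\pi_i\le B$.*
2. *Whenever $M-1$ divides $N$, there are predictions for which every exact procedure with covariance $\Gamma(\pi^\circ)$ has label count at least $N/4+(M-1)/21$.*
3. *For each fixed $M$, there are predictions with $N\to\infty$ for which every exact weighting procedure with covariance $\Gamma(\pi^\circ)$ has label count at least $N/4+M(M-1)/384-o(1)$.*

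Part 1 is an adaptive form of the bound of Godambe & Joshi (1965), and it explains why $\Gamma$ is the natural target. The example in part 2 has $P\le M-1$, so the term $4P$ has the optimal order there among all procedures. Part 3 shows that $M^2\log M$ is within a factor of order $\log M$ of the best uniform bound for weighting procedures.

For unrestricted procedures, we do not determine the worst-case order between $M$ and $M^2\log M$. Our constant $C_0$ is large, and we treat Brownian stopping times as ideal random inputs. The results concern a modified second stage, since the original IPW estimator is discrete and cannot have a nondegenerate normal law.

## A PROOFS

### A.1 Proof of Lemma 6.1

*Proof.* Fix $\xi\in\mathbb R^M$. Along the concatenated runs, $Z=\sum_i(w_i-1)y_i\xi^\top a_i$ is a continuous local martingale. Only one weight moves at a time and $y_i^2=1$. By (1), its final quadratic variation is

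$$\langle Z\rangle=\sum_it_i(\xi^\top a_i)^2=\xi^\top\Gamma\xi-\sum_iu_i(\xi^\top a_i)^2\le\xi^\top\Gamma\xi .$$

Thus $\exp(\mathrm iZ+\langle Z\rangle/2)$ is a bounded martingale with mean one. Averaging first over $\zeta$ gives

$$\mathbb Ee^{\mathrm i(Z+\xi^\top\zeta)}=e^{-\xi^\top\Gamma\xi/2}\,\mathbb Ee^{\mathrm iZ+\langle Z\rangle/2}=e^{-\xi^\top\Gamma\xi/2}.$$

This proves normality.

The second component of (1) reads $\sum_i\pi_i^2(1+t_i+u_i)=\sum_i\pi_i$. Each $t_i$ is therefore bounded, so $\mathbb Ew_i=1$ and $\mathbb Ew_i^2=1+\mathbb Et_i$. Since $R_iw_i=w_i$,

$$\mathbb E(R_i-\pi_iw_i)^2=\mathbb ER_i-2\pi_i+\pi_i^2(1+\mathbb Et_i).$$

Summing over $i$ gives (4). □

### A.2 Proof of Proposition 6.2

We construct one schedule for each term of the minimum. All implicit constants in this subsection are absolute.

#### A.2.1 Four extra labels per distinct vector

It suffices to treat one class of $n$ items with equal $\phi_i$. Put $T=\sum_i(\pi_i^{-1}-1)$ and $\gamma=1/(100n)$. In pass $l=1,2,\dots$, run each positive weight in turn until it reaches $0$ or $(1+\gamma)^l$. Stop when the total time equals $T$ or only one positive weight remains. Assign any unused time to one item, so that (1) holds. Continuous paths are bounded on $[0,T]$, so there are finitely many passes.

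Let $V$ be the time remaining, $S=\sum_iw_i$, and $m=V+\sum_iw_i^2$. If $w$ is the moving weight, then $dS=dW$ and $dm=2w\,dW$. Every positive weight is at least $w/(1+\gamma)$, and at least two weights are positive before stopping. Hence

$$wS\le(1+\gamma)m,\qquad 2w^2\le(1+\gamma)^2(m-V).$$

By Itô's formula and $V(m-V)\le m^2/4$, the drifts of $S^2/m$ and $V/m$ are, respectively,

$$\frac{(1-2wS/m)^2}{m}\le\frac{(1+2\gamma)^2}m,\qquad
-\frac1m+\frac{4w^2V}{m^3}\le-\frac{1-(1+\gamma)^2/2}{m}.$$

Since $\gamma\le0.01$, the process $(S^2+2.5V)/m$ is a nonnegative local supermartingale. Its initial value is at most $n^2/\sum_i\pi_i^{-1}+2.5\le\sum_i\pi_i+2.5$.

Suppose the schedule ends in pass $l$ with $k\ge2$ positive weights. Then $V=0$, so $m\le(1+\gamma)^lS$, while $S\ge(k-1)(1+\gamma)^{l-1}$. It follows that $k\le1+\gamma n+S^2/m$. This inequality is trivial for $k=1$. Taking expectations gives $\mathbb Ek\le\sum_i\pi_i+4$.

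#### A.2.2 A contraction step

The second schedule maintains planned future times $v_i\ge0$ satisfying

$$\sum_i(t_i+v_i)\phi_i=\sum_i(\pi_i^{-1}-1)\phi_i .\tag{6}$$

Initially $v_i=\pi_i^{-1}-1$. For $w_i>0$, define $m_i=w_i^2+v_i$, $x_i=w_i^2/m_i$, and $h_i=m_i/w_i$. Then

$$w_i=h_ix_i,\qquad v_i=h_i^2x_i(1-x_i).$$

Thus $x_i$ is the probability of reaching $h_i$ before $0$, in a run of expected length $v_i$. Initially $x_i=\pi_i$. Set $x_i=0$ when $w_i=0$.

Call an item *undecided* if $0<x_i<1$, and call $\delta_i=1-x_i$ its *deficit*. Write $d_i=x_i(1-x_i)$ and $D(J)=\sum_{i\in J}d_i$, and let $D$ be the sum over all items. The *cost* of an operation is the expected increase of $\sum_ix_i$, given its starting state. A superscript $+$ denotes a value after the operation.

**Lemma A.1.** *Let $J$ be a set of undecided items with deficits at most $\delta$, and let $0<\beta<1$. There are a partition $J=J'\cup J''$, determined by the current state, and an operation on $J$ with these properties.*

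1. *It preserves (6), costs at most $3K\delta$, and declares failure with probability at most $\beta$.*
2. *On success, undecided items have deficits at most $3\delta/4$ in $J'$ and at most $5\delta/4$ in $J''$.*
3. *$D^+(J'')\le200K^2/\beta$ and $\mathbb E[D^+(J');\,\text{success}]\le\frac34D(J)$.*

*Proof.* We may assume $J\neq\emptyset$.

*Whitening.* Identify the span of the vectors $\psi_j^0=(1,h_j^2\phi_j)$, $j\in J$, with $\mathbb R^q$, where $q\le K+1\le2K$. Put $\theta^2=\beta/(34q)$. Let $f(s)=s^2/2$ for $s\le\theta$ and $f(s)=\theta s-\theta^2/2$ otherwise. Minimize

$$\sum_{j\in J}d_jf(|A\psi_j^0|)-\log|\det A|$$

over invertible $A$. The first term grows at least linearly in $\|A\|$. On bounded sets, the objective tends to infinity as $\det A\to0$. A minimizer therefore exists.

Put $\psi_j=A\psi_j^0$. Differentiating along $(I+sE)A$ for arbitrary matrices $E$ gives

$$\sum_{j\in J}d_j\omega_j\psi_j\psi_j^\top=I,\qquad \omega_j=\min\{1,\theta/|\psi_j|\}.$$

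Let $J'=\{j:|\psi_j|\le\theta\}$ and $J''=J\setminus J'$. Taking traces yields

$$\sum_{j\in J'}d_j|\psi_j|^2\le q,\qquad D(J'')\le q/\theta^2 .\tag{7}$$

*Runs.* Keep $h_j,x_j,\delta_j,d_j$ at their starting values. Let $X_j$ be the current weight divided by $h_j$. Let $s_j$ be the running time in this operation divided by $h_j^2$.

Run the items of $J'$ one after another, each until $X_j$ reaches $0$ or $1-\delta_j/2$. The items of $J''$ do not move. The Brownian exit-time formula gives $\mathbb Es_j\le x_j\delta_j/2=d_j/2$. Track the continuous martingales

$$Z_j=s_j+X_j(1-X_j)-d_j=\int(1-2X_j)\,dX_j,$$

$$z=\sum_jZ_j\psi_j,\qquad H=\sum_j\omega_j\delta_jX_j\psi_j\psi_j^\top .$$

Initially $z=0$ and $H=I$. Stop early and declare failure if $|z|$ reaches $1/(8\theta)$ or $\|H-I\|_F$ reaches $1/2$. By the Itô isometry and (7), the terminal values satisfy

$$\mathbb E|z|^2\le q/2,\qquad \mathbb E\|H-I\|_F^2\le\theta^2q/2 .$$

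Markov's inequality bounds the failure probability by $32\theta^2q+2\theta^2q=\beta$.

*New plan.* On success and on failure alike, set

$$r_j=-\omega_j\psi_j^\top H^{-1}z,\qquad v_j^+=h_j^2X_j(1-X_j+\delta_jr_j).$$

We have $\|H^{-1}\|\le2$ and $\omega_j|\psi_j|\le\theta$, so $|r_j|\le1/4$. Since $1-X_j\ge\delta_j/2$, every $v_j^+$ is nonnegative. The change in $t_j+v_j$ is $h_j^2(Z_j+X_j\delta_jr_j)$, and

$$\sum_j(Z_j+X_j\delta_jr_j)\psi_j=z-HH^{-1}z=0 .$$

Applying $A^{-1}$ shows that (6) is preserved. The constant coordinate of $\psi_j^0$ also gives $\sum_jX_j\delta_jr_j=-\sum_jZ_j$, which has mean zero.

*Cost.* The new probabilities satisfy

$$x_j^+=\frac{X_j}{1+\delta_jr_j}\le X_j\Big(1-\delta_jr_j+\frac43\delta_j^2r_j^2\Big).$$

Because $\omega_j\le1$, we have $\sum_jX_j\delta_jr_j^2\le z^\top H^{-1}z\le2|z|^2$. Since $\mathbb EX_j=x_j$, the cost is at most $\frac83\delta\,\mathbb E|z|^2\le3K\delta$.

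*Deficits.* Write $1-X_j=c\delta_j$. Here $c=1$ in $J''$, and $c=1/2$ for a survivor of $J'$ on success. Then

$$\delta_j^+=\delta_j\frac{c+r_j}{1+\delta_jr_j},\qquad d_j^+=X_j\delta_j\frac{c+r_j}{(1+\delta_jr_j)^2}.$$

Use $1+\delta_jr_j\ge\min\{1,1+r_j\}$. For $c=1/2$, both fractions are at most $3/4$. For $c=1$, they are at most $5/4$ and $4/3$, respectively. This proves part 2. Part 3 follows from $\mathbb E[X_j\delta_j]=d_j$, from (7), and from $\frac43q/\theta^2\le200K^2/\beta$. □

#### A.2.3 Removing the dependence on the budget

**Lemma A.2.** *From any state satisfying (6), one can reach, at cost $O(K)$, a state satisfying (6) with $\mathbb ED=O(K^2)$.*

*Proof.* Choose $L\ge1$ with $n(3/4)^L\le1$. Put $\beta_k=1/\{8(k+1)^2\}$ and $F_k=200K^2/\beta_k$. Applying Lemma A.1 to a set will mean applying it to the members that are still undecided. A *cycle* has two parts and is abandoned at its first failure.

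*Downward part.* Let $J_0$ contain all undecided items. For $k=0,\dots,L-1$, apply Lemma A.1 to $J_k$ with parameter $\beta_k$, and put $J_{k+1}=J_k'$. Deficits in $J_k$ are at most $(3/4)^k$ when it is treated. The set $J_k''$ is left with deficits at most $\frac54(3/4)^k$ and with $D(J_k'')\le F_k$. At the end, $D(J_L)\le1$.

*Upward part.* For $k=L-1,\dots,0$, apply Lemma A.1 to $J_k$ again with parameter $\beta_k$. We claim that its deficits are then at most $\frac54(3/4)^k$. The set $J_k''$ has not been touched since the downward step, so the claim holds there. By backward induction, deficits in $J_{k+1}$ are at most $(\frac54)^2(3/4)^{k+1}\le\frac54(3/4)^k$.

Let $E_k$ be the expectation of $D(J_k)$ after upward step $k$, restricted to the event that no failure has occurred. Put $E_L=1$. Part 3 of Lemma A.1 gives

$$E_k\le\tfrac34(E_{k+1}+F_k)+F_k .$$

Therefore $E_0\le1+2\sum_{k\ge0}(3/4)^kF_k=O(K^2)$.

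A cycle costs at most $2\sum_k3K\cdot\frac54(3/4)^k=30K$. It fails with probability at most $2\sum_k\beta_k<1/2$. These bounds hold from every starting state, and (6) survives a failure.

Repeat cycles, each from the current state, until one succeeds. The expected number of cycles is at most two. Since $0\le\sum_ix_i\le n$, we may sum the conditional bounds over cycles. The total cost is at most $60K$, and the final expected value of $D$ is $O(K^2)$. □

#### A.2.4 Final rounding

**Lemma A.3.** *Any state satisfying (6) can be completed to a balanced schedule with*

$$\mathbb E\sum_iR_i\le\sum_ix_i+O\big(K\log(2+D/K)\big).$$

*Proof.* Put $\iota=1/(4n^2)$, and call item $i$ *interior* if $\iota\le x_i\le1-\iota$. For $0\le\eta\le1/4$, define $U_\eta=\sum_ix_i^{1-\eta}$.

*One move.* Fix $\eta\in(0,1/4]$ and put $p=1-\eta$. Suppose the set $\mathcal I$ of interior items has more than $9K/\eta$ members. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the space of linear relations among the vectors $m_jx_j^{-p/2}\phi_j$. Its trace is at least $|\mathcal I|-K$, so some $i$ has $\Pi_{ii}\ge1-K/|\mathcal I|$.

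For $j\in\mathcal I\setminus\{i\}$, put $c_j=-(x_i/x_j)^{p/2}\Pi_{ji}/\Pi_{ii}$. Since $\sum_j\Pi_{ji}^2=\Pi_{ii}$,

$$m_i\phi_i=\sum_{j\ne i}c_jm_j\phi_j,\qquad
\sum_{j\ne i}x_j^pc_j^2=x_i^p(\Pi_{ii}^{-1}-1)\le\frac\eta8x_i^p .\tag{8}$$

In particular, $|c_j|\le1/\iota$.

Within the move, symbols without a time argument denote starting values. Run item $i$ as $w_i(s)=w_i(1+W_s)$, where $s$ is its additional running time divided by $w_i^2$. Set $v_i(s)=w_i(s)\{h_i-w_i(s)\}$, so that $x_i(s)=x_i(1+W_s)$. Then $t_i+v_i$ increases by $m_iZ_s$, where

$$Z_s=(1-2x_i)W_s+x_i(s-W_s^2),\qquad dZ_s=\{1-2x_i(s)\}\,dW_s .$$

For the other interior items, set $v_j(s)=v_j-c_jm_jZ_s$, so that $x_j(s)=x_j/(1-c_jZ_s)$. By (8), this preserves (6).

Stop when $\max\{|W_s|,|Z_s|\}=\varrho:=\iota^2/100$. Until then $|c_jZ_s|\le\iota/100$, so all planned times stay nonnegative and $0<x_i(s)<1$. By Itô's formula and (8), the drift of $U_\eta$ is at most

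$$-\frac{p\eta}2x_i^p(1+W_s)^{p-2}+\frac{p(p+1)}2\sum_{j\ne i}\frac{x_j^pc_j^2}{(1-c_jZ_s)^{p+2}}
\le p\eta x_i^p\Big(-\frac{1.01^{-2}}2+\frac{0.99^{-3}}8\Big)\le-\frac{\iota\eta}4 .$$

The stopping time $\sigma$ satisfies $\varrho^2\le\mathbb E(W_\sigma^2+Z_\sigma^2)\le2\mathbb E\sigma$. Each move thus lowers $U_\eta$ by at least $\iota\eta\varrho^2/8$ in conditional expectation.

*One stage.* Repeat such moves until at most $9K/\eta$ interior items remain. Since $U_\eta\ge0$, the expected number of moves is finite, and $\mathbb EU_\eta$ does not increase. Within a move, each $x_j$ is a nonnegative convex function of a bounded martingale. Hence $\mathbb Ex_j^2$ does not decrease. As $D=\sum_jx_j-\sum_jx_j^2$, the expected increase of $D$ over any number of stages is at most their total cost.

*All stages.* Put $Q=\sum_i\sqrt{d_i}$. The inequality $x^{1/4}\log(1/x)\le4(1-x^{1/4})$ gives $x^{3/4}\log(1/x)\le4\sqrt{x(1-x)}$. Therefore

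$$0\le U_{\eta'}-U_\eta\le4(\eta'-\eta)Q\qquad(0\le\eta\le\eta'\le1/4).\tag{9}$$

Choose $k_0\ge2$ with $2^{k_0}\ge n$. Perform stages with $\eta_k=2^{-k}$ for $k=k_0,k_0-1,\dots,2$. Let $Q_k$ and $D_k$ be the values after stage $k$, and let $D$ be the starting value. Non-interior items contribute at most one to $Q_k$ in total, so

$$Q_k\le1+\min\big\{9K/\eta_k,\ \sqrt{9KD_k/\eta_k}\big\}.\tag{10}$$

Define the finite number $\Xi=2+4\sum_k\eta_k\mathbb EQ_k$. Initially $U_{\eta_{k_0}}-U_0\le2$ by (9). Passing from stage $k$ to stage $k-1$ raises the potential by at most $4\eta_kQ_k$. Since $U_0\le U_\eta$, the total cost up to the end of any stage is at most $\Xi$. Thus $\mathbb ED_k\le D+\Xi$. By (10) and Jensen's inequality,

$$\Xi\le4+4\sum_{k\ge2}\min\big\{9K,\ 3\sqrt{2^{-k}K(D+\Xi)}\big\}\le C'K\log\Big(2+\frac{D+\Xi}K\Big).$$

The logarithm is at most $\log(2+D/K)+\log(1+\Xi/K)$. Also $C'\log(1+u)\le u/2+C''$ for $u\ge0$. Hence $\Xi=O(K\log(2+D/K))$.

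*Completion.* Finally, run each item for its planned time $v_i$ or until it reaches zero. Let $u_i$ be the time not used, so that (6) becomes (1). By the reflection principle, item $i$ survives with probability at most

$$\min\Big\{1,\sqrt{x_i/(1-x_i)}\Big\}\le x_i+2\sqrt{d_i}.$$

The last inequality follows by treating $x_i\le1/2$ and $x_i>1/2$ separately. The additional expected number of labels is at most $2\mathbb EQ_2\le2+72K$. □

To finish the proof of Proposition 6.2, apply Lemma A.2 to the initial state and then apply Lemma A.3. By Jensen's inequality, the expected number of labels exceeds $\sum_i\pi_i$ by at most

$$O(K)+O\big(K\log(2+O(K^2)/K)\big)=O(K\log(2K)).\qquad\square$$

### A.3 Proof of Theorem 6.3

*Proof.* Condition on $\mathcal F_1$. The vectors (2) span a space of dimension at most $M(M+1)/2+1\le M^2$. By (3),

$$\widetilde\mu-\mu=\sum_i(w_i-1)y_ia_i+\zeta .$$

Parts 1 and 2 follow from Lemma 6.1 and Proposition 6.2.

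Both sums on the right of (4) are at most $\Omega$. Part 3 follows from $(\mathbb ER_i-\pi_i)^2\le\mathbb E(R_i-\pi_iw_i)^2$ and $\mathbb E\zeta_j^2=(4N^2)^{-1}\sum_i\mathbb Eu_i$.

For part 4, $\widetilde\mu_b-\widetilde\mu_c\sim\mathcal N(\Delta_c,V_{bc}(\pi))$. Selection fails if any such difference is negative, and it succeeds if all are positive. The hardest comparison gives the lower bound, and a union bound gives the upper bound. □

### A.4 Proof of Corollary 6.4

*Proof.* Here $P\le2^{M-1}$, so $\Omega\le\Omega_M$. Also $\Gamma(\pi)=\lambda\Gamma(\widehat\pi)$ and $G(\pi)=G(\widehat\pi)/\lambda$. With $\widehat d_i=\widehat\pi_i(1-\widehat\pi_i)$,

$$\Big(1-\frac1\lambda\Big)\widehat d_i\ \le\ \widehat\pi_i-\pi_i=\frac{(\lambda-1)\widehat d_i}{\widehat\pi_i+\lambda(1-\widehat\pi_i)}\ \le\ \frac{\lambda-1}4 .$$

Since $\sum_i\widehat d_i\ge\varepsilon\sum_i(1-\widehat\pi_i)\ge\varepsilon(N-B)$, we obtain $\sum_i\pi_i+\Omega_M\le B-B_1$. This proves the budget claim. Part 3 of Theorem 6.3 and Cauchy–Schwarz give (5). The selection bound follows from $V_{bc}(\widehat\pi)\le1/(\varepsilon N)$ and $\overline\Phi(x)\le e^{-x^2/2}$.

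By Hoeffding (1963), a mean of $B_1$ values in $[-1,1]$ sampled without replacement deviates by more than $x$ with probability at most $2e^{-B_1x^2/2}$. With the stated probability, every pilot difference between $b$ and $c$ therefore lies in $[(1-s)\Delta_c,(1+s)\Delta_c]$.

On this event the pilot leader is $b$ and truncation is inactive. The fitted criterion lies between $(1-s)^2G$ and $(1+s)^2G$ throughout $\mathcal A$. Optimality of $\widehat\pi$ proves the last claim. □

### A.5 Proof of Theorem 6.5

#### A.5.1 Arbitrary procedures

*Proof of parts 1 and 2.* Draw the $y_i$ as independent fair signs. Let $R_i$ indicate that item $i$ is queried, and put $\overline\pi_i=\mathbb ER_i$. Their sum is at most the label count.

A newly queried sign is fair given the past, so the variables $R_iy_i$ are orthogonal. This is the usual decision-tree argument (O'Donnell & Servedio, 2007). An unqueried sign remains fair given the output and the query history.

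Fix $\xi$, and put $X=\xi^\top(\widetilde\mu-\frac12\mathbf 1)$ and $\alpha_i=\xi^\top a_i$. Unbiasedness gives $\mathbb E[XR_iy_i]=\mathbb E[Xy_i]=\alpha_i$. Since $a_i\ne0$, this forces $\overline\pi_i>0$. For any constants $c_i$,

$$\mathbb E\Big(X-\sum_ic_iR_iy_i\Big)^2=\xi^\top\Sigma\xi+\sum_i(\alpha_i^2-2c_i\alpha_i+c_i^2\overline\pi_i).\tag{11}$$

Taking $c_i=\alpha_i/\overline\pi_i$ proves part 1.

For part 2, divide the items into $M-1$ blocks of size $n$. Judge $M$ always predicts $0$, and judge $j<M$ predicts $1$ exactly on block $j$. Take $\xi=N(e_j-e_M)/4$, and let $c_i$ indicate block $j$. Then $\alpha_i=c_i/4$ and $\xi^\top\Sigma\xi=3n/16$. The right side of (11) becomes $\sum_{i\in\text{block }j}\overline\pi_i-n/4$.

The sum $\sum_ic_iR_iy_i$ is an integer, whereas $X$ is normal with variance $3n/16$ given the labels. Write $\varpi$ for the circle constant. Since $\operatorname{dist}(x,\mathbb Z)^2\ge(1-\cos2\varpi x)/(2\varpi^2)$, the left side of (11) is at least

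$$\frac{1-e^{-3\varpi^2/8}}{2\varpi^2}>\frac1{21}.$$

Summing over blocks proves part 2. □

#### A.5.2 Weighting procedures

*Proof of part 3.* Let every vector in $\{-1,1\}^M$ occur equally often among $s_i=2\mathbf g_i-\mathbf 1$. Write $\mathcal E=\mathbb E\sum_iR_i-N/4$. It suffices to consider a subsequence on which $\mathcal E$ is bounded above. Implicit constants may now depend on $M$ and on this bound.

Put $\tau_i=(w_i-1)/4$ and $\nu=N\zeta/2$. Exactness means that, for every $y$,

$$Z(y):=\sum_i\tau_iy_is_i+\nu\sim\mathcal N(0,\tfrac{3N}{16}I).$$

The vectors $\tau_is_i$ and $\nu$ are linear combinations of the $Z(y)$, so all their moments are finite.

*Moment identities.* The moments of $Z(y)$ do not depend on $y$. Comparing Walsh coefficients in the first two moments gives

$$\mathbb E\tau_i=0,\qquad \mathbb E\tau_i\tau_j=0\ \ (i\ne j),\qquad A:=\mathbb E|\tau|^2=\frac{3N}{16}-\frac{\mathbb E|\nu|^2}M .$$

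Now take the coefficient of $y_i$ in $\mathbb E(\xi^\top Z(y))^3=0$, and divide by the nonzero linear form $\xi^\top s_i$. This gives

$$3\,\mathbb E\Big[\tau_i\Big(\sum_j\tau_j^2s_js_j^\top+\nu\nu^\top\Big)\Big]=2\,\mathbb E[\tau_i^3]\,s_is_i^\top .\tag{12}$$

Put $r_i=w_i/4-R_i$ and $T=|r|^2+|\nu|^2/M$. Expanding $r_i^2$ and using $R_iw_i=w_i$ shows that $\mathbb ET=\mathcal E$. In particular, $A=3N/16-O(1)$. Checking the cases $R_i=0$ and $R_i=1$ gives

$$\tau_i^2=\tfrac12\tau_i+\tfrac3{16}+r_i+r_i^2 .\tag{13}$$

*One pair of judges.* Fix $k<l$ and put $f_i=s_{ik}s_{il}$. Multiply entry $(k,l)$ of (12) by $f_i$, sum over $i$, and substitute (13). Since $\mathbb E\langle\tau,f\rangle^2=A$, we obtain

$$\frac A2+3\,\mathbb E[\langle\tau,f\rangle\langle r,f\rangle]
=2\,\mathbb E\langle\tau,r\rangle+2\,\mathbb E\sum_i\tau_ir_i^2-3\,\mathbb E\Big[\langle\tau,f\rangle\Big(\sum_jr_j^2f_j+\nu_k\nu_l\Big)\Big].\tag{14}$$

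With $L=2|\tau|+3M|\langle\tau,f\rangle|$, the right side has absolute value at most $2\sqrt{A\mathcal E}+\mathbb E[LT]$. We show that this is $o(N)$.

The average of $|Z(y)|^2$ over all $y$ equals $M|\tau|^2+|\nu|^2$. Also $\langle\tau,f\rangle=Z_k(y)-\nu_k$ when $y_i=s_{il}$. By Gaussianity and Jensen's inequality, $|\tau|$, $|\nu|$, and $L$ all have $L^8$ norm $O(\sqrt N)$. Since $|r_i|\le|\tau_i|+1$, we get $\|T\|_2=O(N)$. Hölder's inequality now gives

$$\mathbb E[LT]\le\|L\|_8\,\|T\|_1^{3/4}\,\|T\|_2^{1/4}=O(N^{3/4}).$$

Cauchy–Schwarz in (14) therefore yields $A/2-o(N)\le3\{A\,\mathbb E\langle r,f\rangle^2\}^{1/2}$. Hence

$$\mathbb E\langle r,f\rangle^2\ge\frac A{36}-o(N)=\frac N{192}-o(N).$$

*All pairs.* The $\binom M2$ vectors $f$ are orthogonal and have squared norm $N$. By Bessel's inequality,

$$\mathcal E\ge\mathbb E|r|^2\ge\frac1N\sum_f\mathbb E\langle r,f\rangle^2\ge\frac{M(M-1)}{384}-o(1).\qquad\square$$
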